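# Minimax Rates for Integrative Learning of Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Two trials that share a treatment arm can inform each other's individualized treatment rules (ITRs). Bian et al. (2026) fuse the rule of a primary trial of size $n_1$ with an external rule. They bound the excess risk by the smaller of a single-study rate and the excess risk of the external rule plus a remainder. We show that integration can be polynomially more accurate than both sources, and we determine the optimal rate. Suppose that the external rule has excess risk $\Delta$ and is wrong for a fraction $\delta$ of patients. Under geometric noise exponent $q$, the minimax excess risk is of order $\min\{\Delta,(\delta/n_1)^{q/(2q+1)}\}$. We extend this result to margin conditions. We also find the minimax rate when the external rule must be learned from a second trial, and this rate contains a product of the two sample sizes. One polynomial-time procedure attains these rates without tuning and without logarithmic loss. The kernel estimator of Bian et al., suitably tuned, achieves the gain from a small $\delta$ up to a logarithmic factor.

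## 1 Introduction

Patients with depression respond very differently to the same medication, and a single trial seldom enrolls enough of them to show who should receive which drug. Other trials may include one of the same drugs alongside a different alternative. Their treatment effects are then different quantities, but the patients for whom the shared drug is preferred may be largely the same. This suggests borrowing treatment recommendations across trials.

Qiu et al. (2024) and Gao et al. (2024) do so by adding to outcome weighted learning (Zhao et al., 2012) a penalty for disagreeing with an external rule. Bian et al. (2026) develop this approach for trials with partially overlapping treatments. Let $\Delta$ be the excess risk of the external rule, and let $\kappa_1,\kappa_2$ be the fusion weights. Their Theorem 1 and Corollary 1 bound the excess risk of their IntLF estimator, in probability, by a multiple of

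$$
\min\Big\{(1+\kappa_1+\kappa_2)^{\frac{2+4q+\gamma}{2+6q+\gamma}}\,n_1^{-\frac{q}{2+6q+\gamma}},\ \ \Delta+\kappa_1^{-1}+n_1^{-1/2}\Big\}. \tag{1}
$$

Here $q$ is a noise exponent, $\gamma>0$, and the external rule is fixed and belongs to the kernel space. The first term increases with the fusion weights, and the second exceeds $\Delta$. Thus (1) never certifies a gain over discarding one of the two sources.

Related questions arise in transfer learning. Rates under specific relations between two regression functions or decision boundaries are given by Cai and Wei (2021), Reeve et al. (2021), Fan et al. (2025), Wang and Ning (2025), and Chen and Feng (2026). For regression assisted by a fixed predictor, Zhou (2026) obtains a rate governed by the better of the two sources. Hanneke and Kpotufe (2024) characterize pairs of distributions for which two samples can do better than either one. Zhou and Yang (2025) and Xiang et al. (2026) find such rates in regression under covariate shift. The model closest to our two-study setting is that of Hanneke and Kpotufe (2019), who combine margin conditions with a marginal transfer exponent for classes of finite VC dimension. Their upper bound is the better of the two single-sample rates, and their lower bound does not match it for intermediate sample sizes.

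In this paper, we improve (1) in three ways.

1. For IntLF itself, we prove a bound in which fusion reduces the estimation error. It more than doubles the exponent of $n_1$ in the first term of (1) and replaces $n_1$ by $n_1/\delta$.
2. We construct a procedure, IntLT, that improves both terms of (1), adapts to all unknown parameters, and is minimax optimal. The external rule may be any measurable rule.
3. We determine the minimax rate when the external rule is estimated, for every pair of sample sizes. The two optimal rules and the two covariate distributions may differ.

We do not claim the single-study exponent as new. For classification it is attained up to logarithms by Hamm and Steinwart (2021), following Steinwart and Scovel (2007). Our contribution concerns what the external information adds. IntLT builds on dyadic trees with local penalties (Scott and Nowak, 2006; Binev et al., 2014), variance penalization (Maurer and Pontil, 2009), safe improvement of a baseline policy (Thomas et al., 2015), and coarse-to-fine updating (Deng and Hsu, 2024).

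Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses their limits. The conditions are in Appendix A and the proofs are in Appendix B.

## 2 Methods

### 2.1 Notation and Objective

Study $j\in\{1,2\}$ has $n_j$ subjects with tailoring variables $X_j\in[0,1]^p$, treatment $T_j\in\{-1,1\}$, outcome $R_j$, and propensity score $\pi_j$. The shared treatment is coded as $1$. We take Study 1 as the primary study; the roles can be exchanged.

For a fixed working model $g_j$ of the outcome, put

$$
Z_j=\frac{T_j\{R_j-g_j(X_j)\}}{\pi_j(T_j,X_j)},\qquad f_j^*(x)=\mathbb E(Z_j\mid X_j=x).
$$

Whatever $g_j$ is, $f_j^*$ is the conditional treatment effect. Let $P_j$ be the law of $X_j$, and let $\nu_j(A)=\int_A|f_j^*|\,dP_j$. A *rule* is a measurable map $d:[0,1]^p\to\{-1,1\}$. Its excess risk, which is its loss of value relative to the optimal rule, is

$$
\mathcal E_j(d)=\nu_j(df_j^*<0).
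$$

This is the quantity bounded in (1). Our objective is to make $\mathcal E_1$ small with the help of an external rule $d_0$. When $d_0$ is fixed, we describe its quality by numbers $0\le\Delta\le\delta\le1$ such that

$$
\mathcal E_1(d_0)\le\Delta,\qquad P_1(d_0f_1^*<0)\le\delta. \tag{2}
$$

Taking $\delta=1$ imposes nothing beyond the quantity $\Delta$ that appears in (1).

### 2.2 Integrative Learning

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathsf k(x,y)=\exp(-\|x-y\|^2/h^2)$. Let $\phi$ be the Huberized hinge loss, equal to $-u$ for $u<-1$, to $(1-u)^2/4$ for $|u|\le1$, and to $0$ for $u>1$. The IntLF estimator, in the form analyzed in Section 3 of Bian et al. (2026), is the minimizer $\widehat f$ over $\mathcal H$ of

$$
\frac1{n_1}\sum_{i=1}^{n_1}|Z_{i1}|\,\phi\{\operatorname{sign}(Z_{i1})f(X_{i1})\}
+\sum_{j=1}^2\frac{\kappa_j}{n_j}\sum_{i=1}^{n_j}\phi\{d_0(X_{ij})f(X_{ij})\}+\lambda\|f\|_{\mathcal H}^2 .
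$$

Its best tuning depends on $\delta$ and $q$. Our procedure *IntLT* ("T" for tree) instead charges for each departure from a base rule according to a local standard error.

Fix a base rule $b$ and a sample $(X_i,Z_i)_{i\le N}$ from one study, with $N\ge2$. Put $K=\lceil\log_2N\rceil$ and $M_k=2^{kp}$. For $0\le k\le K$, a *cell of level $k$* is a set $Q\cap\{b=t\}$, where $t=\pm1$ and $Q$ is one of the $M_k$ dyadic cubes of side $2^{-k}$ that partition $[0,1]^p$. Cells are indexed by $(Q,t)$, so they form two trees. We write $B\preceq A$ if $B$ equals $A$ or descends from it.

A *switch set* $S$ is a family of cells, none of which descends from another. We also write $S$ for the union of its cells, and $d^S$ for the rule obtained by reversing $d$ on $S$. Let $N_B$ be the number of observations in $B$, and put $u_B=(\sqrt{N_B}+1)/N$. With $\max\emptyset=0$ and $c_p=14(p+4)$, define the fusion penalty $J$ by

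$$
J_l(S)=\sum_{A\text{ of level }l}\max\{u_B:B\in S,\ B\preceq A\},\qquad
J(S)=c_p\Big\{KJ_0(S)+\sum_{l=0}^KJ_l(S)\Big\}.
$$

Reversing $d$ on $S$ lowers the empirical weighted misclassification risk by

$$
\widehat G(S;d)=-\frac1N\sum_{i=1}^NZ_i\,d(X_i)\mathbb 1\{X_i\in S\}.
$$

Every step of IntLT maximizes

$$
\widehat G(S;d)-2J(S), \tag{3}
$$

with ties broken in a fixed way. There are two operations.

- **Fuse$(b)$** maximizes (3), with $d=b$, over all switch sets and returns $b^{\widehat S}$ for the maximizer $\widehat S$.
- **Refine$(b)$** starts from $b_{-1}=b$. For $k=0,\dots,K$, it maximizes (3), with $d=b_{k-1}$, over families of level-$k$ cells and sets $b_k=b_{k-1}^{S_k}$ for the maximizer $S_k$. It returns $b_K$. The cells are those defined by $b$ throughout.

> **Algorithm 1 (IntLT).**
>
> **(i)** If no external rule is supplied, compute $d_0=\mathrm{Refine}(1)$ from Study 2, starting from the constant rule $1$.
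>
> **(ii)** Compute $\widetilde d=\mathrm{Fuse}(d_0)$ from the first $\lfloor n_1/2\rfloor$ subjects of Study 1.
>
> **(iii)** Return $\widehat d=\mathrm{Refine}(\widetilde d)$, computed from the remaining subjects of Study 1.

Criterion (3) can be maximized exactly by dynamic programming. Cells without observations can be dropped, which leaves at most $N(K+1)$ cells and $N$ values of $u_B$. For $y$ equal to zero or one of these values, let $F_A(y)$ be the best contribution of the subtree at $A$ when all selected cells have $u_B\le y$. Then

$$
F_A(y)=\max_{y'\le y}\Big[\max\Big\{\sum_{B\text{ child of }A}F_B(y'),\ \widehat G(\{A\};d)\Big\}-2c_pw_Ay'\Big].
$$

The second option is allowed only if $A$ may be selected and $u_A\le y'$. The weight $w_A$ is $K+1$ at a root and $1$ elsewhere. Each maximization therefore takes $O(N^2\log N)$ operations.

## 3 Theoretical Results

Conditions (C1) and (C2) in Appendix A are causal and boundedness assumptions. Condition (C3) is the geometric noise condition for Study 1, with exponent $q$, and (C3′) is its stronger, unweighted form. Conditions (C4) and (C5) are margin conditions for the two studies, with exponents $\beta_1$ and $\beta_2$. Condition (C4) always holds with $\beta_1=0$. Condition (C6) limits covariate shift through an exponent $\rho$. Constants $C,c>0$ depend only on $p$ and on the constants in the conditions assumed. Throughout, $n_1\ge4$ and $n_2\ge2$.

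We begin with IntLF. Here $d_0$ may depend on the data. Put

$$
\delta_j=\frac1{n_j}\sum_{i=1}^{n_j}\Pr\{d_0(X_{ij})f_1^*(X_{ij})<0\},
$$

which equals $P_j(d_0f_1^*<0)$ for a fixed rule.

**Theorem 1.** *Assume (C1)–(C3). If $h,\kappa_1\in(0,1]$, $\kappa_2\in[0,1]$, and $\lambda\ge6/\kappa_1$, then*

$$
\mathbb E\,\mathcal E_1(\operatorname{sign}\widehat f)\le C\Big\{(h^2\log n_1)^{qp/2}+\kappa_1\delta_1+\kappa_2\delta_2+\frac1{n_1\kappa_1h^p}\Big\}.
$$

The last term decreases in $\kappa_1$. Fusion supplies a margin of size $\kappa_1$ wherever $d_0$ is right, and its cost is proportional to the probability that $d_0$ is wrong. Substituting the following choices makes each term at most $r$.

**Corollary 1.** *Let $\ell=(\log n_1)^{p/2}$ and $\max\{\delta_1,(\ell/n_1)^{q/(q+1)}\}\le\delta\le1$. Put $r=(\ell\delta/n_1)^{q/(2q+1)}$. In Theorem 1, take $h^p=r^{1/q}/\ell$, $\kappa_1=r/\delta$, and $\kappa_2\delta_2\le r$. Then $\mathbb E\,\mathcal E_1(\operatorname{sign}\widehat f)\le Cr$.*

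Even for $\delta=1$, the exponent $q/(2q+1)$ is more than twice the exponent in the first term of (1). IntLT removes both the logarithm and the tuning. Define

$$
\mathcal B_1=n_1^{-\frac{q}{1+q(2-\beta_1)}},\qquad
\mathcal B_\circ=\max\Big\{n_1^{-\frac q{q+1}},\ \delta^{\frac{(q-1)_+}{2q}}n_1^{-1/2}\Big\}.
$$

**Theorem 2.** *Assume (C1)–(C4), and let $d_0$ be any fixed rule satisfying (2). With probability at least $1-6/n_1$, the IntLT rule satisfies*

$$
\mathcal E_1(\widehat d)\le\min\Big\{\Delta,\ \ C\mathcal B_1,\ \ C\Big(\frac{\delta}{n_1}\Big)^{\frac q{2q+1}}\Big\}. \tag{4}
$$

*If (C3′) holds, then on the same event $\mathcal E_1(\widehat d)\le\min\{\Delta,\ C\mathcal B_\circ\log^2n_1\}$.*

The first term of (4) has constant one and no remainder. In particular, if $d_0$ is optimal, the excess risk is zero with high probability, whereas (1) gives $n_1^{-1/2}$. The third term has no counterpart in (1). When $\beta_1=0$ and $\Delta\asymp\delta$, it is of smaller order than both other terms whenever $n_1^{-q/(q+1)}\ll\delta\ll1$. Under (C3′), the rate $\mathcal B_\circ$ depends on $\delta$ only when $q>1$.

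We next let step (i) estimate the external rule. We measure the conflict between the studies by $\eta\in[0,1]$ such that

$$
\nu_2(f_1^*f_2^*<0)\le\eta. \tag{5}
$$

Thus $\eta=0$ is allowed whenever the two treatment effects never have opposite signs, whatever their sizes. Put $\delta_*=\eta^{\rho\beta_2}$, $\theta=\rho\beta_2/(2-\beta_2)$, and

$$
\mathcal B_2=\max\Big\{\delta_*,\ n_2^{-\frac{q\theta}{q+\theta}}\Big\},\qquad
\mathcal B_3=\max\Big\{\Big(\frac{\delta_*}{n_1}\Big)^{\frac q{2q+1}},\ \big(n_1n_2^{\theta}\big)^{-\frac q{2q+1+\theta}}\Big\}.
$$

**Theorem 3.** *Assume (C1)–(C6) and (5), and let $d_0$ be computed in step (i). With probability at least $1-6/n_1-1/n_2$, we have $\mathcal E_1(d_0)\le C\mathcal B_2$ and*

$$
\mathcal E_1(\widehat d)\le C\min\{\mathcal B_1,\mathcal B_2,\mathcal B_3\}.
$$

No geometric or smoothness condition is placed on Study 2. If (C5) or (C6) fails, the bound $C\mathcal B_1$ still holds, by Theorem 2 applied conditionally on Study 2.

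These rates cannot be improved. We call $r$ a *lower bound* over a class if, for every estimator, some member of the class gives $\Pr(\mathcal E_1\ge cr)\ge c$. The estimator may know all parameters of the class.

**Theorem 4.** *Let the constant $L$ in Appendix A be at least $4\cdot8^{qp}$.*

*(a) Let $d_0\equiv1$ and $0<\Delta\le\delta\le1$. Over the class defined by (C1)–(C4) and (2), a lower bound is $\min\{\Delta,\mathcal B_1,(\delta/n_1)^{q/(2q+1)}\}$.*

*(b) For the same $d_0,\Delta,\delta$, over the class defined by (C1), (C2), (C3′), and (2), a lower bound is $\min\{\Delta,\mathcal B_\circ\}$.*

*(c) Over the class defined by (C1)–(C6) and (5), a lower bound is $\min\{\mathcal B_1,\mathcal B_2,\mathcal B_3\}$. For estimators that use only Study 1, a lower bound is $\mathcal B_1$. For those that use only Study 2, it is $\mathcal B_2$.*

Hence $\mathcal B_1$ and $\mathcal B_2$ are the optimal rates for the two studies used separately. Comparing exponents identifies when integration beats both.

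**Corollary 2.** *In the class of Theorem 4(c), let $\eta=0$ and $\beta_1=0$. The minimax rate is of smaller order than both single-study minimax rates if and only if*

$$
n_1^{\frac1{2q+1}}\ll n_2\ll n_1^{\frac{q+\theta}{\theta(q+1)}} .
$$

An external study much smaller than the primary one can therefore improve the rate. If $\eta=0$, $\rho=1$, and $n_1=n_2$, then $\mathcal B_3$ equals $\mathcal B_1$ with $\beta_2$ in place of $\beta_1$. In that case the primary study inherits the margin exponent of the external study. Table 1 gives three examples.

**Table 1.** Orders of the excess risk for $q=1$, $\beta_1=0$, and $n_1=n$.

| External information | Bound (1) | Study 1 alone | External alone | IntLT |
|---|---|---|---|---|
| Fixed rule, $\Delta=0$ | $n^{-1/2}$ | $n^{-1/3}$ | $0$ | $0$ |
| Fixed rule, $\Delta=\delta=n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-5/12}$ |
| Trial with $n_2=n$, $\eta=0$, $\rho=1$, $\beta_2=1/2$ | not analyzed | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-2/5}$ |

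## 4 Discussion

The excess risk of an external rule does not by itself determine its usefulness. Theorem 4(a) with $\delta=1$ shows that, given $\Delta$ alone, the better of the two sources is already rate optimal. The gain from integration is governed by how many patients the external rule misclassifies, because only their recommendations need to be corrected.

The results have several limits. Theorem 1 concerns a large $\lambda$, for which IntLF is close to a kernel smoother. It improves the optimized first term of (1), but does not cover every tuning or the cross-validated estimator. The constant $c_p$ in IntLT is conservative and would need calibration for trials of a few hundred patients; we report no numerical study. We also assume bounded outcomes and known propensity scores. Finally, further regularity of Study 2 could permit faster rates than those of Theorem 3.

## Appendix A: Conditions

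Let $L\ge1$. Let $\omega(x)$ be the distance from $x$ to $\{y\in[0,1]^p:f_1^*(x)f_1^*(y)\le0\}$, taken as $\infty$ if this set is empty. Below, $A$ ranges over Borel sets and $0^0=1$.

- **(C1)** The studies are independent, and subjects are i.i.d. within each study. Ignorability, consistency, and positivity hold, and the propensity scores are known.
- **(C2)** $|Z_j|\le1$, and $f_j^*$ is a fixed Borel function from $[0,1]^p$ to $[-1,1]$.
- **(C3)** For some $q>0$, $\nu_1(\omega\le t)\le Lt^{qp}$ for all $t>0$.
- **(C3′)** $P_1(\omega\le t)\le Lt^{qp}$ for all $t>0$.
- **(C4)** For some $\beta_1\in[0,1]$, $P_1(A)\le L\,\nu_1(A)^{\beta_1}$.
- **(C5)** For some $\beta_2\in(0,1]$, $P_2(A)\le L\,\nu_2(A)^{\beta_2}$.
- **(C6)** For some $\rho\in(0,1]$, $P_1(A)\le L\,P_2(A)^\rho$.

Condition (C2) holds after rescaling if the residuals are bounded and the propensity scores are bounded away from zero.

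Since $\mathbb 1\{\omega\le t\}\le\exp(1-\omega^2/t^2)$, the geometric noise condition of Steinwart and Scovel (2007) implies (C3). In the same way, Assumption 2 of Gao et al. (2024) implies (C3′), which implies (C3). Bian et al. state their noise condition in a supplement that we have not seen. Their approximation term has the same form as that of Gao et al., and we read their exponent accordingly. Our upper bounds hold under either version.

The margin condition $P_j(|f_j^*|\le t)\le Ct^\alpha$ gives (C4) or (C5) with $\beta_j=\alpha/(1+\alpha)$ (Tsybakov, 2004). Condition (C6) is a version of the marginal transfer condition of Hanneke and Kpotufe (2019). The case $\rho=1$ means a bounded density ratio.

## Appendix B: Proofs

For $a\ge1$, "take $M_l\asymp a$" means that $M_l$ is the largest power of $2^p$ not exceeding $a$.

### B.1 Proof of Theorem 1

The first-order condition for $\widehat f$ is

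$$
4\lambda\widehat f=\frac1{n_1}\sum_i\{a_iZ_{i1}+\kappa_1a_i'd_0(X_{i1})\}\mathsf k(\cdot,X_{i1})+\frac{\kappa_2}{n_2}\sum_ia_i''d_0(X_{i2})\mathsf k(\cdot,X_{i2}).
$$

Each of $a_i,a_i',a_i''$ has the form $-2\phi'(u)$ with $|u|\le\|\widehat f\|_\infty$, and so lies in $[0,2]$. Hence $\|\widehat f\|_\infty\le6/(4\lambda)\le\kappa_1/4$. Since $-2\phi'(u)=1-u$ on $[-1,1]$, all these coefficients are within $\kappa_1/4$ of $1$. For $s=\pm1$, it follows that

$$
s\{a_iZ_{i1}+\kappa_1a_i'd_0(X_{i1})\}\ge sZ_{i1}+\frac{\kappa_1}2-2\kappa_1\mathbb 1\{d_0(X_{i1})\ne s\}.
$$

Also, $sa_i''d_0(X_{i2})\ge-2\cdot\mathbb 1\{d_0(X_{i2})\ne s\}$.

Fix $x$ with $\omega(x)>h\sqrt{\log n_1}$, and let $s=\operatorname{sign}f_1^*(x)$. Every $y$ with $sf_1^*(y)\le0$ has $\mathsf k(x,y)\le1/n_1$. Therefore

$$
4\lambda s\widehat f(x)\ge Y(x)-W(x)-4/n_1,
$$

where

$$
Y(x)=\frac1{n_1}\sum_i\Big(sZ_{i1}+\frac{\kappa_1}2\Big)\mathsf k(x,X_{i1}),\qquad
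W(x)=\sum_{j=1}^2\frac{2\kappa_j}{n_j}\sum_i\mathbb 1\{d_0(X_{ij})f_1^*(X_{ij})<0\}\mathsf k(x,X_{ij}).
$$

Put $v(x)=\int\mathsf k(x,y)\,d\nu_1(y)$ and $w(x)=\int\mathsf k(x,y)\,dP_1(y)$. We may assume that $\nu_1\ne0$, so $v(x)>0$. We have

$$
\mathbb EY\ge v+\frac{\kappa_1w}2-\frac2{n_1},\qquad\operatorname{Var}Y\le\frac{9w}{4n_1}.
$$

If $s\widehat f(x)\le0$, then either $W+6/n_1\ge v/2$ or $\mathbb EY-Y\ge(v+\kappa_1w)/2\ge\sqrt{\kappa_1vw}$. The inequalities of Markov and Chebyshev give

$$
\Pr\{s\widehat f(x)\le0\}\le\frac{2\,\mathbb EW(x)+15/(n_1\kappa_1)}{v(x)}. \tag{6}
$$

We finish with the covering argument used for kernel smoothers (Devroye and Krzyżak, 1989). Partition $\mathbb R^p$ into congruent lattice cubes $\Gamma$ of diameter $h$. For $x\in\Gamma$ we have $v(x)\ge\nu_1(\Gamma)/e$. Thus

$$
\int\frac{d\nu_1}{v}\le Ch^{-p},\qquad
\int\frac{\mathsf k(x,y)}{v(x)}\,d\nu_1(x)\le e\sum_\Gamma\sup_{x\in\Gamma}\mathsf k(x,y)\le C\quad\text{for every }y.
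$$

Integrating (6) against $\nu_1$ gives the last three terms of the theorem. By (C3), the excluded points $x$ contribute at most $L(h^2\log n_1)^{qp/2}$. ∎

### B.2 Uniform control of the gains

In B.2 and B.3, we fix one study and a base rule $b$ that does not depend on its sample, and we drop the study index. Write

$$
G(S;d)=\mathcal E(d)-\mathcal E(d^S)=-\mathbb E[Zd(X)\mathbb 1\{X\in S\}],\qquad
\psi(D,w)=\sqrt{\frac{Dw}N}+\frac DN .
$$

By definition, each $J_l$, and hence $J$, is monotone and subadditive in the family $S$.

**Lemma 1.** *With probability at least $1-1/N$, the following hold for all switch sets $S$.*

*(a) $|\widehat G(S;d)-G(S;d)|\le J(S)$ for every rule $d$ that is constant on each cell of $S$.*

*(b) If $S$ consists of level-$k$ cells and $P(S)\le w$, then $J(S)\le C\psi(M_k+K^2,w)$ and, for $l\le k$,*

$$
J_l(S)\le C\Big\{\sqrt{\frac{M_lw}N}+\frac{M_l\sqrt{k-l+1}+\sqrt{M_lK}}N\Big\}. \tag{7}
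$$

*Proof.* If $|\varphi|\le1$, then $e^\varphi\le1+\varphi+\varphi^2$. Markov's inequality gives

$$
\Pr\Big\{\sum_i\varphi(X_i,Z_i)>N\mathbb E\varphi+N\mathbb E\varphi^2+t\Big\}\le e^{-t}. \tag{8}
$$

Let $v(S)$ be the number of cells that belong to $S$ or are ancestors of a member. These cells determine $S$. A breadth-first search encodes them as a binary string of length $2+2^pv(S)$ with $v(S)$ ones. So at most $\binom{2+2^pv}{v}\le(e2^{p+1})^v$ switch sets have $v(S)=v\ge1$.

Put $m_B=NP(B)$ and $t_S=(p+4)v(S)+K$. For each nonempty $S$, apply (8) with $t=t_S$ to the functions

$$
Z\sum_{B\in S}\frac{\pm\mathbb 1_B}{\sqrt{m_B}+1}\ \ \text{(all choices of signs)},\qquad\mathbb 1_S,\qquad-\tfrac12\mathbb 1_S .
$$

There are $2^{|S|}+2\le4^{v(S)}$ of them. The total failure probability is at most $e^{-K}\sum_{v\ge1}(2/e)^{(p+3)v}\le1/N$.

Let $\xi_B=|\sum_iZ_i\mathbb 1_B(X_i)-N\mathbb E\{Z\mathbb 1_B(X)\}|$. Let $N_S$ and $m_S$ be the sums of $N_B$ and $m_B$ over $S$. The functions of the first kind have $N\mathbb E\varphi^2\le|S|\le t_S$. Outside the failure event, every $S$ therefore satisfies

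$$
\sum_{B\in S}\frac{\xi_B}{\sqrt{m_B}+1}\le2t_S,\qquad N_S\le2m_S+t_S,\qquad m_S\le2N_S+4t_S. \tag{9}
$$

Let $S'=\{B\in S:N_B<m_B/4\}$. The third inequality, applied to $S'$, gives $m_{S'}\le8t_S$. Hence $\sum_{B\in S'}\xi_B\le N_{S'}+m_{S'}\le10t_S$. The other cells of $S$ satisfy $\sqrt{m_B}+1\le2(\sqrt{N_B}+1)$. Thus

$$
\sum_{B\in S}\frac{\xi_B}{\sqrt{N_B}+1}\le14t_S\le c_p\{v(S)+K\}. \tag{10}
$$

We now integrate over level sets, a device familiar from greedy lattice animals (Martin, 2002). Let $S(y)=\{B\in S:u_B>y\}$. Then

$$
\int_0^\infty v\{S(y)\}\,dy=\sum_lJ_l(S),\qquad\int_0^\infty\mathbb 1\{S(y)\ne\emptyset\}\,dy\le J_0(S).
$$

Applying (10) to each nonempty $S(y)$ gives

$$
\frac1N\sum_{B\in S}\xi_B=\int_0^\infty\sum_{B\in S(y)}\frac{\xi_B}{\sqrt{N_B}+1}\,dy\le J(S).
$$

This proves (a).

For (b), choose one maximizing cell for each nonzero term of $J_l(S)$, and call this family $S''$. Then $|S''|\le2M_l$ and $v(S'')\le4M_l(k-l+1)$. By the Cauchy–Schwarz inequality,

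$$
J_l(S)\le\frac{\sqrt{2M_lN_{S''}}+2M_l}N.
$$

By (9), $N_{S''}\le2Nw+t_{S''}$, which gives (7). Since $M_l$ grows geometrically, (7) yields $\sum_{l\le k}J_l(S)\le C\psi(M_k+K,w)$. It also yields $KJ_0(S)\le C\psi(K^2,w)$, and $J_l(S)=0$ for $l>k$. ∎

### B.3 Oracle inequalities for the two operations

**Lemma 2.** *On the event of Lemma 1,*

$$
\mathcal E\{\mathrm{Fuse}(b)\}\le\min_S\{\mathcal E(b^S)+3J(S)\}\le\mathcal E(b),\qquad\mathcal E\{\mathrm{Refine}(b)\}\le\mathcal E(b).
$$

*Proof.* In each maximization, the current rule $d$ is constant on every selectable cell. For the maximizer $\widehat S$ and any competitor $S$,

$$
G(\widehat S;d)\ge\widehat G(\widehat S;d)-2J(\widehat S)\ge\widehat G(S;d)-2J(S)\ge G(S;d)-3J(S).
$$

The empty family is always a competitor, so no step increases the excess risk. ∎

For a set $U$, put $\mathcal E_U(d)=\nu(U\cap\{df^*<0\})$. If two rules differ everywhere on $A\subset U$, then one of them is wrong at each point of $A$ where $f^*\ne0$. Hence

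$$
\nu(A)\le\mathcal E_U(d)+\mathcal E_U(d'). \tag{11}
$$

The next lemma holds at all resolutions simultaneously and assumes no regularity of $f^*$. This lets Study 2 be used without knowing the resolution that Study 1 needs.

**Lemma 3.** *Suppose that $P(A)\le L\nu(A)^\beta$ for all $A$, where $\beta\in[0,1]$. On the event of Lemma 1, for every $l\ge0$, every union $U$ of level-$l$ cubes, and every rule $d$ that is constant on each of these cubes,*

$$
\mathcal E_U\{\mathrm{Refine}(b)\}\le2\mathcal E_U(d)+C\Big(\frac{M_l+K^4}N\Big)^{\frac1{2-\beta}} .
$$

*Proof.* Let $D=M_l+K^4$. Excess risks are at most $1$, so we may assume that $D\le N$. Then $l\le K$. Put

$$
e_*=\mathcal E_U(d),\qquad e_k=\mathcal E_U(b_k),\qquad\bar e=\max\{e_*,e_l,\dots,e_K\},\qquad w=L(2\bar e)^\beta .
$$

By (11), any two of $d,b_l,\dots,b_K$ differ within $U$ on a set of probability at most $w$.

*Step $l$.* Let $W$ be the family of nonempty level-$l$ cells in $U$ on which $b_l\ne d$. Then $e_l-e_*=G(W;b_l)$. Comparing $S_l$ with $S_l\cup W$ in (3) gives

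$$
\widehat G(W\setminus S_l;b_l)=\widehat G(W\setminus S_l;b_{l-1})\le2J(W).
$$

Comparing $S_l$ with $S_l\setminus W$ gives

$$
\widehat G(W\cap S_l;b_l)=-\widehat G(W\cap S_l;b_{l-1})\le0.
$$

By Lemma 1,

$$
e_l-e_*\le3J(W)\le C\psi(D,w). \tag{12}
$$

*Steps $k>l$.* Let $W_k$ consist of the cells of $S_k$ whose cubes lie in $U$. Then $P(W_k)\le w$. A cube of level $i\ge l$ lies either inside or outside $U$, so $J_i(S_k)=J_i(W_k)+J_i(S_k\setminus W_k)$ for such $i$. Comparing $S_k$ with $S_k\setminus W_k$, and using monotonicity for $i<l$, gives

$$
\widehat G(W_k;b_{k-1})\ge2c_p\sum_{i=l}^kJ_i(W_k).
$$

Since $e_k-e_{k-1}=-G(W_k;b_{k-1})$, Lemma 1(a) yields

$$
e_k-e_{k-1}\le c_p\Big\{KJ_0(W_k)+\sum_{i<l}J_i(W_k)-\sum_{i=l}^kJ_i(W_k)\Big\}.
$$

The maximum under a parent is at most the sum of the maxima under its children. So $J_i(W_k)$ is nondecreasing in $i\le k$, and the last sum dominates the terms with $2l-k\le i<l$. Hence

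$$
e_k-e_{k-1}\le c_p\Big\{KJ_0(W_k)+\sum_{0\le i<2l-k}J_i(W_k)\Big\}. \tag{13}
$$

A given $i<l$ occurs in the last sum for fewer than $l-i$ values of $k$, and these satisfy $k-i+1\le2(l-i)$. By (7), the right sides of (13) sum over $l<k\le K$ to at most

$$
CK^2\Big(\sqrt{\frac wN}+\frac{\sqrt K}N\Big)+C\sum_{i<l}(l-i)^{3/2}\Big(\sqrt{\frac{M_iw}N}+\frac{M_i+\sqrt{M_iK}}N\Big)\le C\psi(D,w).
$$

These right sides are nonnegative, so the same bound holds for every partial sum. Together with (12), this gives

$$
\bar e\le e_*+C\bar e^{\,\beta/2}(D/N)^{1/2}+CD/N .
$$

By Young's inequality, the middle term is at most $\bar e/2+C(D/N)^{1/(2-\beta)}$. Also $D/N\le(D/N)^{1/(2-\beta)}$. The claim follows. ∎

### B.4 Proof of Theorem 2

Each half of Study 1 has at least $n_1/3$ subjects. Apply Lemma 1 to the first half, and then conditionally to the second. Both events hold with probability at least $1-6/n_1$, and we work on their intersection. By Lemma 2,

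$$
\mathcal E_1(\widehat d)\le\mathcal E_1(\widetilde d)\le\mathcal E_1(d_0)\le\Delta.
$$

If $\delta=0$, then $\Delta=0$ and we are done.

Call a dyadic cube *pure* if $f_1^*$ is positive throughout it or negative throughout it. Let $U_l$ be the union of the pure cubes of level $l$. Outside $U_l$ we have $\omega\le\sqrt p\,2^{-l}$. With $\delta^{(l)}=P_1(U_l\cap\{d_0f_1^*<0\})$, Condition (C3) gives

$$
\nu_1(U_l^c)\le CM_l^{-q},\qquad\mathcal E_1(d_0)\le CM_l^{-q}+\delta^{(l)}. \tag{14}
$$

Apply Lemma 3 to step (iii), with $U=U_l$ and $d=\operatorname{sign}f_1^*$ on $U_l$. This gives

$$
\mathcal E_1(\widehat d)\le CM_l^{-q}+C\Big(\frac{M_l+\log^4n_1}{n_1}\Big)^{\frac1{2-\beta_1}} .
$$

Take $M_l\asymp\mathcal B_1^{-1/q}$. This is a positive power of $n_1$, so it absorbs the logarithm, and the bound becomes $C\mathcal B_1$.

Next we show that, for every $l\ge0$,

$$
\mathcal E_1(\widetilde d)\le CM_l^{-q}+C\sqrt{\frac{(M_l+\log^2n_1)\,\delta^{(l)}}{n_1}}. \tag{15}
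$$

Let $N$ and $K$ refer to the first half, and put $D=M_l+K^2$. If $\delta^{(l)}\le D/N$, then $\delta^{(l)}\le\sqrt{D\delta^{(l)}/N}$, and (15) follows from (14).

Otherwise $l\le K$. Let $S$ consist of the cells $Q\cap\{d_0=t\}$, where $Q$ is a pure cube of level $l$ and $t$ is the wrong treatment on $Q$. Then $P_1(S)=\delta^{(l)}$, and $d_0^S$ is optimal on $U_l$. Lemmas 2 and 1(b) give $\mathcal E_1(\widetilde d)\le CM_l^{-q}+C\psi(D,\delta^{(l)})$. In this case $\psi(D,\delta^{(l)})\le2\sqrt{D\delta^{(l)}/N}$, which proves (15).

Now use $\delta^{(l)}\le\delta$ and take $M_l\asymp(n_1/\delta)^{1/(2q+1)}$. Then $\log^2n_1\le CM_l$, and (15) gives the third term of (4).

Finally, assume (C3′), so that $P_1(U_k^c)\le CM_k^{-q}$ for all $k$. Take $M_l\asymp N^{1/(q+1)}$. Define $S$ as above, but from the maximal pure cubes of level at most $l$. Again $d_0^S$ is optimal on $U_l$.

For $k\ge1$, the level-$k$ part $S^{(k)}$ of $S$ lies outside $U_{k-1}$. Hence $P_1(S^{(k)})\le Cw_k$ for all $k\le l$, where $w_k=\min(\delta,M_k^{-q})$. If $q\le1$, then $M_kw_k\le M_l^{1-q}$. If $q>1$, then $M_kw_k\le\delta^{1-1/q}$. In both cases $\sqrt{M_kw_k/N}\le C\mathcal B_\circ$. Also $(M_k+K^2)/N\le C\mathcal B_\circ$.

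Lemma 1(b) now gives $J(S^{(k)})\le CK\mathcal B_\circ$. By subadditivity and Lemma 2,

$$
\mathcal E_1(\widetilde d)\le CM_l^{-q}+CK^2\mathcal B_\circ\le C\mathcal B_\circ\log^2n_1 .\qquad∎
$$

### B.5 Proof of Theorem 3

Work on the event of Lemma 1 for Study 2 and on the events of B.4, which apply conditionally on Study 2. The bound $C\mathcal B_1$ and inequalities (14) and (15) continue to hold.

Apply Lemma 3 to step (i), with $U=U_l$ and $d=\operatorname{sign}f_1^*$ on $U_l$. By (5), the Study 2 excess risk of $d$ on $U_l$ is at most $\eta$. By (11),

$$
\nu_2(U_l\cap\{d_0f_1^*<0\})\le3\eta+C\Big(\frac{M_l+\log^4n_2}{n_2}\Big)^{\frac1{2-\beta_2}} .
$$

Conditions (C5) and (C6) then give, for all $l$ simultaneously,

$$
\delta^{(l)}\le C\delta_*+C\Big(\frac{M_l+\log^4n_2}{n_2}\Big)^{\theta}. \tag{16}
$$

Take $M_l\asymp n_2^{\theta/(q+\theta)}$ in (14) and (16). This yields $\mathcal E_1(\widehat d)\le\mathcal E_1(d_0)\le C\mathcal B_2$.

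For the remaining bound, put $M'=\mathcal B_3^{-1/q}$ and $M''=(n_1n_2^\theta)^{1/(2q+1+\theta)}$. The definition of $\mathcal B_3$ gives

$$
n_1^{1/(2q+2)}\le M'\le M'',\qquad\delta_*/n_1\le\mathcal B_3^{2+1/q}.
$$

Take $M_l\asymp M'$. Then $\log^2n_1\le CM_l$ and $M_l+\log^4n_2\le CM''$. By (15) and (16),

$$
\mathcal E_1(\widehat d)\le C\Big\{\mathcal B_3+\sqrt{\frac{M'\delta_*}{n_1}}+\sqrt{\frac{(M'')^{1+\theta}}{n_1n_2^\theta}}\Big\}.
$$

The first square root is at most $\mathcal B_3$. The second equals $(M'')^{-q}\le\mathcal B_3$. ∎

### B.6 Proof of Theorem 4

We use Assouad's method (Tsybakov, 2009, Chapter 2).

*Construction.* Let $0<r\le w\le1$, $M=M_l$, and $\epsilon=r/(2w)$. Divide $[0,1/2)^p$ into $M$ equal cubes $Q_1,\dots,Q_M$. Let $Q_i^\circ$ be the concentric cube with half the side of $Q_i$, and let $Q_0=[3/4,1]^p$. The law $P_1$ spreads mass $w/M$ uniformly on each $Q_i^\circ$ and mass $1-w$ uniformly on $Q_0$.

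For $\sigma\in\{-1,1\}^M$, set $f_1^*=\sigma_i\epsilon$ on $Q_i$ for $i\ge1$, and $f_1^*=1/2$ elsewhere. Take $\pi_1=1/2$, $g_1=0$, and potential outcomes $R_1(t)=t\zeta/2$, where $\zeta\in\{-1,1\}$ has conditional mean $f_1^*(X_1)$. Then $Z_1=\zeta$, and (C1) and (C2) hold.

We have $\omega\ge2^{-l-3}$ on each $Q_i^\circ$ and $\omega\ge1/4$ on $Q_0$. Thus (C3) holds if $r\le M^{-q}$, and (C3′) holds if $w\le M^{-q}$, with constant $8^{qp}+4^{qp}\le L$.

Suppose that $w\le r^{\beta_1}$, and let $y=\nu_1(A)$. Then

$$
P_1(A\cap Q_0)\le\min(1,2y)\le(2y)^{\beta_1},\qquad P_1(A\setminus Q_0)\le w\min(1,2y/r)\le(2y)^{\beta_1}.
$$

So (C4) holds with constant $4$.

*Testing bound.* The Kullback–Leibler divergence between two laws on $\{-1,1\}$ with means $\pm\epsilon$ is at most $4\epsilon^2$ when $\epsilon\le1/2$. If two sign vectors differ in one coordinate, the divergence between the corresponding laws of Study 1 is therefore at most

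$$
n_1r^2/(wM). \tag{17}
$$

Suppose that this divergence, computed for all the data that the estimator uses, is at most $2^{p+1}$. The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12\exp\{-\mathrm{KL}(\mathbb P,\mathbb Q)\}$ for every event $E$. Hence, for uniform $\sigma$, the estimator errs at each $x\in Q_i^\circ$ with probability at least $2c_0$, where $c_0=\frac18\exp(-2^{p+1})$.

Its excess risk on $\bigcup_iQ_i^\circ$ thus has mean at least $c_0r$ and never exceeds $r/2$. So $\Pr(\mathcal E_1\ge c_0r/2)\ge c_0$ for some $\sigma$, and $r$ is a lower bound. It remains to choose the parameters. In (a) and (b), the law of Study 2 is taken not to depend on $\sigma$.

*Part (a).* Let $r$ be the stated rate, and take

$$
M\asymp r^{-1/q},\qquad w=\max\{r,\ n_1r^{2+1/q}\}. \tag{18}
$$

Then (C3) holds, and (17) is at most $2^p$. The inequality $r\le\mathcal B_1$ gives $w\le r^{\beta_1}\le1$. The inequalities $r\le\Delta\le\delta$ and $r\le(\delta/n_1)^{q/(2q+1)}$ give $w\le\delta$. The rule $d_0\equiv1$ is wrong with probability at most $w$ and has excess risk at most $r/2$. So (2) holds.

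*Part (b).* Let $r=\min\{\Delta,\mathcal B_\circ\}$. If $r\le n_1^{-q/(q+1)}$, take $w=r$. Otherwise $q>1$ and $r\le\delta^{(q-1)/(2q)}n_1^{-1/2}$, and we take $w=\delta$. In both cases $r\le w\le\delta$ and $n_1r^2w^{1/q-1}\le1$. Take $M\asymp w^{-1/q}$. Then (C3′) and (2) hold, and (17) is at most $2^p$.

*Part (c).* Let $r=\min\{\mathcal B_1,\mathcal B_2,\mathcal B_3\}$, and use (18). As in (a), Conditions (C3) and (C4) hold, and (17) is at most $2^p$.

Build Study 2 on the same cubes, with $w'=w^{1/\rho}$ and $r'=w^{1/(\rho\beta_2)}$ in place of $w$ and $r$. Since $r'\le w'=(r')^{\beta_2}$, Condition (C5) holds. For any $A$, there are $x_0,x_1\in[0,1]$ such that

$$
P_1(A)=(1-w)x_0+wx_1,\qquad P_2(A)=(1-w')x_0+w'x_1.
$$

Since $w'\le w$ and $wx_1\le(w'x_1)^\rho$, we get $P_1(A)\le2P_2(A)^\rho$. This is (C6).

The inequalities $r\le\mathcal B_2$ and $r\le\mathcal B_3$ bound the first and second entries of $w$ in (18), respectively, and give

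$$
w\le\max\{\delta_*,\ (r^{-1/q}/n_2)^\theta\}. \tag{19}
$$

If $w\le\delta_*$, give Study 2 the sign $+1$ on every cube. Its law does not depend on $\sigma$, and (5) holds because $r'\le\eta$.

Otherwise, give Study 2 the signs $\sigma$. The left side of (5) is then zero. By (19), Study 2 adds a divergence of at most

$$
\frac{n_2(r')^2}{w'M}=\frac{n_2w^{1/\theta}}M\le\frac{r^{-1/q}}M\le2^p.
$$

The testing bound applies in both cases.

For an estimator that uses only Study 1, take $r=\mathcal B_1$ in (18) and give Study 2 the signs $\sigma$. Only (17) matters. For an estimator that uses only Study 2, take $w=r=\mathcal B_2$ and $M\asymp r^{-1/q}$. Then (C3), (C4), and (19) hold, and the two cases above bound the only relevant divergence. ∎
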